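# A Short Proof of Kernel Sufficient Dimension Reduction for Compositional Data via Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Ahn and Park (2023) select variables from compositional data by minimizing the trace of a kernel conditional covariance operator. Their main theorem states that selection can only increase this operator, and leaves it unchanged exactly when the selection is a sufficient dimension reduction (SDR). We prove the theorem from the definitions, using the polar decomposition and one elementary lemma. The lemma is applied once to the covariates and once to the response. The proof needs no variational formula, pullback theorem, law of total variance or regular conditional distribution. We also give a short proof of their consistency theorem, which weakens the condition on the regularization parameter from $n^{1/2}\epsilon_n\to\infty$ to $n\epsilon_n\to\infty$.

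## 1. Introduction

A composition records how a whole is divided among $d+1$ parts. It is a point of the simplex

$$\Delta^d=\{x\in[0,\infty)^{d+1}: x_0+\cdots+x_d=1\}.$$

In microbiome studies the parts are numerous and often zero, so one would like to select a few of them without taking logarithms. Park, Ahn and Park (2023), henceforth PAP, do this by pooling the discarded parts into a single coordinate and scoring the result with a conditional covariance operator.

Their main result (PAP, Theorem 4) shows that this operator recognizes the selections that lose no information about the response. A second theorem (PAP, Theorem 7) shows that the empirical score is consistent. Both proofs import substantial steps from earlier papers. Our aim is a proof that stays short when every step is included.

### 1.1. Our Contributions

We prove the main theorem at full strength. The key step is the equality case. For a set $C$ of responses, consider the change in its conditional probability caused by selecting $X_{\mathcal S}$ from $X$:

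$$u=P(Y\in C\mid X)-P(Y\in C\mid X_{\mathcal S}).$$

If the two operators agree, then $u$ is uncorrelated with every kernel function of $Y$. A characteristic kernel then makes $u$ uncorrelated with $\mathbf 1\{Y\in C\}$ as well. That covariance equals $\mathbb E[u^2]$, so $u=0$. The same lemma on characteristic kernels also handles the covariates.

For consistency, we bound the empirical score from both sides by completing a square. Only scalar sample covariances and one second moment have to be controlled.

Sections 2 and 3 give the definitions, Section 4 states the results, and Section 5 compares the proofs. The appendix contains the complete proofs, which use no result of PAP or of the works discussed next.

### 1.2. Related Works

**Kernel characterizations of SDR.** The closest earlier argument, and the simplest complete one that we know, is that of Fukumizu, Bach and Jordan (2009, Propositions 2, 3, 5 and Theorem 4), henceforth FBJ. Chen et al. (2017) adapt it to coordinate selection, and PAP adapt it to amalgamation. Park, Park and Ahn (2025, Proposition 2) extend the statement to arbitrary measurable reductions; we have not examined the proof in their appendix. Huang et al. (2022) give a related characterization of conditional independence, assuming regular conditional distributions and a separable reproducing kernel Hilbert space (RKHS).

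**Projections and characteristic kernels.** Our two lemmas have known content. Lemma 2 is equivalent to Proposition 2 of FBJ. The projection view of conditional covariance is developed by Klebanov et al. (2021), and Lee et al. (2013) study SDR through conditional expectation operators on $L^2$. Lemma 3 borrows from Proposition 5 of FBJ the device of splitting a centered function into two probability measures. It also absorbs the restriction property in Lemma 1 of Chen et al. (2017). We have not seen this device applied to the variable $u$ above to settle the equality case.

**Consistency.** FBJ use an operator perturbation bound of order $n^{-1/2}\epsilon_n^{-1}$. Chen et al. (2017) quote that bound, and PAP refer to their argument. Theorem 5 of Chen et al. is already stated under $n\epsilon_n\to\infty$, although the quoted bound covers only $n^{1/2}\epsilon_n\to\infty$. The link between the score and ridge regression appears in FBJ and in Park, Park and Ahn (2025). Our two bounds are the standard primal and dual forms of ridge regression (Saunders et al., 1998). The regime $n\epsilon_n\to\infty$ is familiar from bounds on its prediction risk (Zhang, 2003).

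## 2. Variable Selection via Amalgamation

Following PAP, we append a zero coordinate to the covariate, so that $X$ takes values in $\mathcal X=\Delta^{d+1}$. For $\mathcal S\subseteq\{0,\ldots,d\}$ and $x\in\mathcal X$, define $x_{\mathcal S}\in\mathcal X$ by

$$(x_{\mathcal S})_j=x_j\mathbf 1\{j\in\mathcal S\}\quad(0\le j\le d),\qquad (x_{\mathcal S})_{d+1}=1-\sum_{j\in\mathcal S}x_j.$$

The full set $\mathcal S=\{0,\ldots,d\}$ gives $x_{\mathcal S}=x$. Thus any formula proved for all $X_{\mathcal S}$ also applies to $X$.

## 3. Sufficient Dimension Reduction with Kernels

### 3.1. Sufficient Dimension Reduction

The response $Y$ takes values in an arbitrary measurable space $\mathcal Y$. The selection $\mathcal S$ is an SDR if $Y\perp\!\!\!\perp X\mid X_{\mathcal S}$. Since $X_{\mathcal S}$ is a function of $X$, this means that

$$P(Y\in C\mid X)=P(Y\in C\mid X_{\mathcal S})\quad\text{a.s., for each measurable } C\subseteq\mathcal Y. \tag{1}$$

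Let $L$ be the Hilbert space of centered, square-integrable functions of $(X,Y)$, with $\langle u,v\rangle=\mathbb E[uv]$. Conditional expectations act on $L$ as orthogonal projections.

### 3.2. RKHS and Conditional Covariance Operator

All kernels are positive definite and jointly measurable. Given a kernel $\ell$, each probability measure $\nu$ with $\int\ell(z,z)\,d\nu<\infty$ has a *mean embedding*, the element of the RKHS that represents $f\mapsto\int f\,d\nu$. The kernel is *characteristic* if distinct such measures have distinct embeddings.

A kernel on the compact space $\mathcal X$ is *universal* if it is continuous and its RKHS is dense in $C(\mathcal X)$. Such a kernel is bounded. It is also characteristic, because integrals of continuous functions determine a Borel probability measure.

Throughout, $k_{\mathcal X}$ is a bounded kernel on $\mathcal X$, and $k_{\mathcal Y}$ is a kernel on $\mathcal Y$ with RKHS $\mathcal H_{\mathcal Y}$ and $\mathbb E[k_{\mathcal Y}(Y,Y)]<\infty$. For a given $\mathcal S$, let $\mathcal H$ be the RKHS on $\mathcal X$ of

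$$k(x,x')=k_{\mathcal X}(x_{\mathcal S},x'_{\mathcal S}).$$

Define $A:\mathcal H\to L$ and $B:\mathcal H_{\mathcal Y}\to L$ by

$$Af=f(X)-\mathbb E[f(X)],\qquad Bg=g(Y)-\mathbb E[g(Y)].$$

These maps are bounded, since $f(x)^2\le\|f\|^2k(x,x)$ and likewise for $g$. The reproducing property gives their adjoints:

$$(A^*u)(x)=\mathbb E[u\,k_{\mathcal X}(X_{\mathcal S},x_{\mathcal S})],\qquad (B^*u)(y)=\mathbb E[u\,k_{\mathcal Y}(Y,y)]. \tag{2}$$

The usual covariance operators for the kernels $k$ and $k_{\mathcal Y}$ are

$$\Sigma_{XX}=A^*A,\qquad\Sigma_{YX}=B^*A,\qquad\Sigma_{YY}=B^*B.$$

**Definition 1.** Let $V:\mathcal H\to\mathcal H_{\mathcal Y}$ be the bounded operator such that

$$\Sigma_{YX}=\Sigma_{YY}^{1/2}V\Sigma_{XX}^{1/2},\qquad V=0\text{ on }\ker\Sigma_{XX},\qquad V^*=0\text{ on }\ker\Sigma_{YY}. \tag{3}$$

The *conditional covariance operator* is

$$\Sigma_{YY|X_{\mathcal S}}=\Sigma_{YY}-\Sigma_{YY}^{1/2}VV^*\Sigma_{YY}^{1/2}.$$

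For the full set $\mathcal S$ it is written $\Sigma_{YY|X}$.

This is the definition used by PAP, with the normalization of Baker (1973) made explicit. The operator $V$ is unique because the first equation in (3) fixes $\langle g,Vf\rangle$ on the ranges of the two square roots, and these are dense in the orthogonal complements of the null spaces. Its existence comes out of the proof of Lemma 2.

## 4. Proposed Proof

### 4.1. Two Lemmas

The first lemma removes the square roots from Definition 1.

**Lemma 2.** *Let $R$ be the orthogonal projection of $L$ onto $\ker A^*$. Then $\Sigma_{YY|X_{\mathcal S}}=B^*RB$.*

The second is the only place where the richness of a kernel is used.

**Lemma 3.** *Let $\ell$ be a characteristic kernel and $Z$ a random variable in its domain. Let $u\in L$ satisfy $\mathbb E[|u|\,\ell(Z,Z)]<\infty$. If $\mathbb E[u\,\ell(Z,z)]=0$ for every value $z$ of $Z$, then $\mathbb E[u\mid Z]=0$.*

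The integrability condition holds in both of our applications: in the first the kernel is bounded, and in the second $u$ is.

### 4.2. SDR and Conditional Covariance Operator

**Theorem 4.** *Suppose that $k_{\mathcal X}$ is universal, or more generally bounded and characteristic, and that $k_{\mathcal Y}$ is characteristic. Then, for every $\mathcal S$,*

$$\Sigma_{YY|X}\preceq\Sigma_{YY|X_{\mathcal S}},$$

*with equality if and only if $Y\perp\!\!\!\perp X\mid X_{\mathcal S}$.*

The universal case is the main theorem of PAP, who mention the more general case in a remark. The proof passes through the identity

$$\Sigma_{YY|X_{\mathcal S}}-\Sigma_{YY|X}=(DB)^*(DB),\qquad D=\mathbb E[\,\cdot\mid X]-\mathbb E[\,\cdot\mid X_{\mathcal S}], \tag{4}$$

which does not require $k_{\mathcal Y}$ to be characteristic. For the linear kernel on $\mathcal Y=\mathbb R$, the trace of (4) is $\mathbb E\big[(\mathbb E[Y|X]-\mathbb E[Y|X_{\mathcal S}])^2\big]$. This also recovers the result of PAP on SDR for the conditional mean (their Proposition 5).

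### 4.3. Consistency of Variable Selection

Assume now that $\mathcal H_{\mathcal Y}$ is separable. It is finite-dimensional for the linear and delta kernels in the consistency theorem of PAP. Given an i.i.d. sample $(x_i,y_i)_{i\le n}$ and $\epsilon_n>0$, put

$$\hat\Sigma_{YY|X_{\mathcal S}}=\hat\Sigma_{YY}-\hat\Sigma_{YX}(\hat\Sigma_{XX}+\epsilon_nI)^{-1}\hat\Sigma_{YX}^*,$$

where the operators on the right are formed from the empirical distribution with the kernels $k$ and $k_{\mathcal Y}$. The population and empirical scores are

$$T(\mathcal S)=\operatorname{Tr}\Sigma_{YY|X_{\mathcal S}},\qquad \hat T(\mathcal S)=\operatorname{Tr}\hat\Sigma_{YY|X_{\mathcal S}}=\epsilon_n\operatorname{Tr}\big(G_Y(G+n\epsilon_nI)^{-1}\big). \tag{5}$$

Here $G$ and $G_Y$ are the centered Gram matrices of $k$ and $k_{\mathcal Y}$. Let $\hat{\mathcal S}$ minimize $\hat T$ subject to $|\mathcal S|\le m$.

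**Theorem 5.** *If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then $\mathbb E|\hat T(\mathcal S)-T(\mathcal S)|\to0$ for every $\mathcal S$. Moreover, with $T_*=\min_{|\mathcal S|\le m}T(\mathcal S)$,*

$$\mathbb E|\hat T(\hat{\mathcal S})-T_*|\to0\qquad\text{and}\qquad P\big(T(\hat{\mathcal S})=T_*\big)\to1.$$

This contains Theorem 7 of PAP, which asserts that $\hat T(\hat{\mathcal S})\to T_*$ in probability when $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$.

## 5. Comparison with Earlier Proofs

Table 1 lists the steps of the earlier proof of Theorem 4, including those that PAP cite.

*Table 1.* Ingredients of the two proofs.

| Task | FBJ, as adapted by PAP | This paper |
|---|---|---|
| Interpret the operator | Baker's factorization theorem, then a variational formula proved by two inequalities | Polar decomposition |
| Use the richness of $k_{\mathcal X}$ | RKHS pullback theorem, restriction of universal kernels, density of $C(\mathcal X)$ in $L^2$ | Lemma 3 with $Z=X_{\mathcal S}$ |
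| Compare $X_{\mathcal S}$ with $X$ | Conditional variance formula, a complementary variable, conditional law of total variance | Difference of two nested projections |
| Deduce conditional independence | Mean embeddings of the conditional laws of $Y$ | Lemma 3 with $Z=Y$ |

The first and third rows shorten known computations. The larger saving is that the second and fourth rows become the same lemma.

In the fourth row, the earlier argument obtains $\mathbb E[g(Y)|X]=\mathbb E[g(Y)|X_{\mathcal S}]$ outside a null set that depends on $g$. To apply the characteristic property, it needs regular conditional laws and one null set valid for all $g$. Standard regularity and separability assumptions supply these. Our argument compares just two unconditional measures for each set $C$, so it needs neither that step nor those assumptions.

For Theorem 5, a single two-sided inequality replaces the resolvent perturbation bound, the convergence rates of the empirical operators, and the separate analysis of regularization bias.

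## 6. Conclusion and Future Works

The SDR criterion of PAP follows from a projection formula and one lemma on characteristic kernels. The simplex plays no role in the argument, which uses only that $X_{\mathcal S}$ is a measurable function of $X$. The consistency proof does use the finiteness of the set of selections. We have not addressed uniform convergence over continuous families of reductions, such as the relaxed weights in the algorithm of PAP.

## Appendix

## A. Proof of Results

### A.1. Proof of Lemma 2

Since $\|Af\|=\|\Sigma_{XX}^{1/2}f\|$, the map $\Sigma_{XX}^{1/2}f\mapsto Af$ extends to an isometry $U$ from $(\ker\Sigma_{XX})^\perp$ onto $\overline{\operatorname{ran}}\,A=(\ker A^*)^\perp$. Set $U=0$ on $\ker\Sigma_{XX}$. This is the polar decomposition $A=U\Sigma_{XX}^{1/2}$, and $UU^*=I-R$. In the same way, write $B=W\Sigma_{YY}^{1/2}$.

Then $V=W^*U$ satisfies (3), and $\Sigma_{YY}^{1/2}V=B^*U$. Hence

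$$\Sigma_{YY|X_{\mathcal S}}=B^*B-B^*UU^*B=B^*RB.\qquad\square$$

### A.2. Proof of Lemma 3

We may assume $u\ne0$. As $u$ is centered, we may rescale it so that its positive and negative parts $u^\pm$ both have mean one. Then $\nu_\pm(C)=\mathbb E[u^\pm\mathbf 1\{Z\in C\}]$ are probability measures, and they have mean embeddings by the integrability assumption. The difference $h$ of these embeddings satisfies

$$\langle h,f\rangle=\mathbb E[u\,f(Z)]\quad\text{for all } f \text{ in the RKHS of } \ell.$$

Taking $f=\ell(\cdot,z)$ shows that $h$ vanishes at every value of $Z$. Taking $f=h$ then gives $\|h\|^2=\mathbb E[u\,h(Z)]=0$. Since $\ell$ is characteristic, $\nu_+=\nu_-$, which says that $\mathbb E[u\mid Z]=0$. $\square$

### A.3. Proof of Theorem 4

*The inequality.* By (2), $A^*u=0$ if and only if $\mathbb E[u\mid X_{\mathcal S}]=0$. The "if" is the tower property, and the "only if" is Lemma 3 with $\ell=k_{\mathcal X}$ and $Z=X_{\mathcal S}$. Thus $R=I-\mathbb E[\,\cdot\mid X_{\mathcal S}]$. Applying Lemma 2 to $\mathcal S$ and to the full set gives

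$$\Sigma_{YY|X_{\mathcal S}}-\Sigma_{YY|X}=B^*DB.$$

Since $\sigma(X_{\mathcal S})\subseteq\sigma(X)$, the operator $D$ is an orthogonal projection. This proves (4) and the inequality, and shows that equality holds if and only if $DB=0$.

*The equality case.* For a measurable $C\subseteq\mathcal Y$, put

$$v=\mathbf 1\{Y\in C\}-P(Y\in C),\qquad u=Dv=P(Y\in C\mid X)-P(Y\in C\mid X_{\mathcal S}).$$

If (1) holds, then $D$ annihilates every such $v$. Each $Bg$ lies in their closed span, so $DB=0$.

Conversely, suppose that $DB=0$. Then $B^*u=(DB)^*v=0$. As $|u|\le1$, equation (2) and Lemma 3 with $\ell=k_{\mathcal Y}$ and $Z=Y$ give $\mathbb E[u\mid Y]=0$. Because $v$ is a function of $Y$,

$$\|u\|^2=\langle Dv,v\rangle=\mathbb E[uv]=0.$$

This is (1). $\square$

### A.4. Proof of Theorem 5

Fix $\mathcal S$, and write $\epsilon=\epsilon_n$ and $\kappa=\sup_xk_{\mathcal X}(x,x)$. For a square-integrable function $w$ of $(X,Y)$, let $w_i=w(x_i,y_i)$, and let $\mathbf w\in\mathbb R^n$ have entries $n^{-1/2}(w_i-\bar w)$. Then $\mathbf w^T\mathbf w'$ is a sample covariance. By the law of large numbers it converges in $L^1$ to $\operatorname{Cov}(w,w')$.

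*Reduction to one function.* Define $\hat Af=\mathbf f$ on $\mathcal H$ and $\hat Bg=\mathbf g$ on $\mathcal H_{\mathcal Y}$. The empirical covariance operators are $\hat A^*\hat A$, $\hat B^*\hat A$ and $\hat B^*\hat B$. Put $M=I+\epsilon^{-1}\hat A\hat A^*$. Multiplying out shows that $M^{-1}=I-\hat A(\hat A^*\hat A+\epsilon I)^{-1}\hat A^*$, so

$$\hat\Sigma_{YY|X_{\mathcal S}}=\hat B^*M^{-1}\hat B.$$

Since $\hat A\hat A^*=G/n$ and $\hat B\hat B^*=G_Y/n$, this also verifies the matrix formula in (5).

For $g\in\mathcal H_{\mathcal Y}$, set

$$\hat q=\mathbf g^TM^{-1}\mathbf g,\qquad e=RBg,\qquad q=\|e\|^2.$$

As $g$ runs over an orthonormal basis, the numbers $\hat q$ sum to $\hat T(\mathcal S)$, and by Lemma 2 the numbers $q$ sum to $T(\mathcal S)$. Since $M\succeq I$, we have $\mathbb E|\hat q-q|\le2\,\mathbb E[g(Y)^2]$. These bounds sum to $2\,\mathbb E[k_{\mathcal Y}(Y,Y)]<\infty$. By dominated convergence, it is enough to show that $\mathbb E|\hat q-q|\to0$ for each fixed $g$.

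*Two bounds.* Completing the square gives

$$\hat q=\max_{a\in\mathbb R^n}\big\{2a^T\mathbf g-|a|^2-\epsilon^{-1}\|\hat A^*a\|^2\big\}.$$

For a lower bound, take $a=\mathbf e$. For an upper bound, fix $f\in\mathcal H$, write $a^T\mathbf g=a^T(\mathbf g-\mathbf f)+\langle\hat A^*a,f\rangle$, and use

$$2a^T(\mathbf g-\mathbf f)\le|a|^2+|\mathbf g-\mathbf f|^2,\qquad 2\langle\hat A^*a,f\rangle\le\epsilon^{-1}\|\hat A^*a\|^2+\epsilon\|f\|^2.$$

The result is

$$2\mathbf e^T\mathbf g-|\mathbf e|^2-\epsilon^{-1}\|\hat A^*\mathbf e\|^2\ \le\ \hat q\ \le\ |\mathbf g-\mathbf f|^2+\epsilon\|f\|^2. \tag{6}$$

*Their limits.* With $\phi_i=k(x_i,\cdot)$, we have $\hat A^*\mathbf e=n^{-1}\sum_ie_i\phi_i-\bar e\,\bar\phi$ and $\|\bar\phi\|^2\le\kappa$. Therefore

$$\|\hat A^*\mathbf e\|^2\le\frac2{n^2}\sum_{i,j}e_ie_j\big(k(x_i,x_j)+\kappa\big).$$

Now $\mathbb E[e]=0$, and $\mathbb E[e\,k(X,x)]=(A^*e)(x)=0$ for every $x$. By independence, the terms with $i\ne j$ have mean zero. Hence

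$$\epsilon^{-1}\,\mathbb E\|\hat A^*\mathbf e\|^2\le\frac{4\kappa q}{n\epsilon}\to0.$$

The left side of (6) thus converges in $L^1$ to $2\langle e,Bg\rangle-\|e\|^2=q$. The right side converges in $L^1$ to $\|Bg-Af\|^2$. The infimum of this last quantity over $f$ is $q$, because $R$ projects onto $(\operatorname{ran}A)^\perp$. It follows that

$$\limsup_n\mathbb E|\hat q-q|\le\inf_{f\in\mathcal H}\|Bg-Af\|^2-q=0.$$

*Selection.* There are finitely many subsets, so $\delta_n=\max_{|\mathcal S|\le m}|\hat T(\mathcal S)-T(\mathcal S)|$ tends to zero in $L^1$. By the definition of $\hat{\mathcal S}$,

$$|\hat T(\hat{\mathcal S})-T_*|\le\delta_n,\qquad 0\le T(\hat{\mathcal S})-T_*\le2\delta_n.$$

The first inequality gives $\mathbb E|\hat T(\hat{\mathcal S})-T_*|\to0$. Since $T$ takes finitely many values, the second gives $P(T(\hat{\mathcal S})=T_*)\to1$. $\square$
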